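\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ex}[1]{\mathrm{e}^{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
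\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\hA}{\widehat{\A}}
\newcommand{\hB}{\widehat{\B}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Mv}{\boldsymbol{\mathcal{M}}}
\newcommand{\Nv}{\boldsymbol{\mathcal{N}}}
\newcommand{\Rv}{\boldsymbol{\mathcal{R}}}
\newcommand{\Pv}{\boldsymbol{\mathcal{P}}}
\newcommand{\tG}{\widetilde{\mathbf{G}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\vn}[1]{\left\|#1\right\|}
\newcommand{\fn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\title[Two-sided $L_2$-$L_2$-error bounds for quadratic output systems]{Two-sided $L_2$-$L_2$-error bounds for the reduction of quadratic output systems}
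\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study model order reduction in the $L_2$-$L_2$ gain for stable linear time-invariant systems with zero initial state whose outputs are quadratic forms in the state. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values defined by the standard Gramians. We construct stable models of the same form and of order at most $r$ with error bounds arbitrarily close to $\sigma_{r+1}(9+2\ln(\sigma_1/\sigma_{r+1}))$. Neither the dimension nor a sum of neglected singular values appears. This bound is worst-case optimal up to an absolute factor, and balanced truncation does not satisfy it. Further, a convex program gives a lower bound $\rho_r$ for the error of every such model of order $r$, and its solution yields a model of order at most $2r$ with error at most $26\rho_r(1+\ln(\sigma_1/\rho_r))$. A semidefinite version loses at most the square root of the state dimension. The underlying estimate also shows that the gain equals the Hankel norm up to a logarithmic factor and never exceeds $3\sigma_1$.
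\end{abstract}

\maketitle

\section{Introduction}

We consider model order reduction (MOR) for linear systems with quadratic outputs (LQO systems)
\begin{equation}\label{eq:sys}
\Sigma\;\left\{\;\begin{aligned}
\dot x(t)&=\A x(t)+\B u(t),\qquad x(0)=0,\\
y(t)&=\Mv(x(t)\otimes x(t)),
\end{aligned}\right.
\end{equation}
where $\A\in\R^{n\times n}$ is Hurwitz, $\B\in\R^{n\times m}$, and $\Mv\in\R^{p\times n^2}$. We write $\Mv[a,b]\coloneqq\Mv(a\otimes b)=(a^\T\M_ib)_{i=1}^p$ and take the matrices $\M_i$ to be symmetric. Typical outputs of this kind are energies and variances \cite{BenGD22,HolNSU25}. The $L_2$-$L_2$ gain $\gamma(\Sigma)$ is the smallest constant with
\begin{equation*}
\fn{y}_{L_2([0,\infty),\R^p)}\le\gamma(\Sigma)\fn{u}^2_{L_2([0,\infty),\R^m)}
\end{equation*}
for all inputs. The difference of two LQO systems is again an LQO system, and the best error that is possible with $r$ states is
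\begin{equation*}
E_r\coloneqq\inf\big\{\gamma(\Sigma-\hS)\;\big|\;\hS\text{ is of the form \eqref{eq:sys} and has order at most }r\big\}.
\end{equation*}
Our aim is to estimate $E_r$ from both sides and to construct models that realize the upper estimates.

For linear time-invariant (LTI) systems with linear outputs, the best $\cH_\infty$-error lies between the first neglected Hankel singular value and twice the sum of all neglected ones \cite{AdaAK71,Enn84,Glo84}. For LQO systems, Benner, Goyal, and Pontes Duff \cite{BenGD22} introduced the Gramians and singular values
\begin{equation}\label{eq:gramians}
\A\Pm+\Pm\A^\T+\B\B^\T=0,\qquad
\A^\T\Q+\Q\A+\sum_{i=1}^p\M_i\Pm\M_i=0,\qquad
\sigma_j\coloneqq\sqrt{\lambda_j(\Pm\Q)},
\end{equation}
ordered decreasingly, together with a balanced truncation (BT) method. Their error analysis concerns the $\cH_2$-norm, which controls the $L_\infty$-norm of the output. The same norm underlies the optimization methods in \cite{FasGP26,ReiGPG26,WanL26}. Older balancing methods rewrite \eqref{eq:sys} as an LTI system with many outputs \cite{VanM10} or as a quadratic-bilinear system \cite{PulN19}.

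The closest earlier work is by Hillebrecht \cite{Hil26}, who bounds $\gamma(\Sigma)$ from above by norms of the bivariate transfer function along anti-diagonals. That bound can certify a given reduced model. An $L_2$-$L_2$-oriented balancing theory and a method that aims to minimize the $L_2$-$L_2$ error are left open in \cite[Rem.~3.6 and Sec.~8]{Hil26}.

Our starting point is that a quadratic output is better behaved than a linear one. We damp the state at a rate proportional to the power of the input and vary the damping strength. Each dyadic range of strengths contributes at most one Hankel norm to a linear output, and these contributions need not be summable. In a quadratic output the second factor makes them decay geometrically. This is a continuous variant of the argument of Christ and Kiselev \cite{ChrK01}, who partition time according to the mass of the input.

With the nondecreasing function
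\begin{equation*}
\Psi(t)\coloneqq t\,\big(1+\max\{0,\ln(\sigma_1/t)\}\big),\qquad\Psi(0)\coloneqq0,
\end{equation*}
our contributions fall into three stages. First, Theorem~\ref{thm:gain} shows that $\gamma(\Sigma)\le3\sigma_1$ and $\eta\le\gamma(\Sigma)\le6\Psi(\eta)$, where $\eta$ is the Hankel norm. Second, Theorems~\ref{thm:apriori} and~\ref{thm:convex} establish the main results
\begin{equation}\label{eq:main}
E_r\le\sigma_{r+1}\Big(9+2\ln\frac{\sigma_1}{\sigma_{r+1}}\Big),\qquad\quad
\rho_r\le E_r,\qquad E_{2r}\le26\,\Psi(\rho_r),
\end{equation}
where $\rho_r^2$ is the value of a convex program in an $n\times n$ matrix. Both upper bounds are constructive. Thus, a convex program solves the $L_2$-$L_2$-optimal MOR problem globally, up to a logarithmic factor and a doubling of the order. Its objective is a tensor norm and is hard to evaluate in general, so we also give a semidefinite program that loses a further factor of at most $\sqrt n$. Third, Theorem~\ref{thm:sharp} shows that the logarithms in \eqref{eq:main} are necessary, and Theorem~\ref{thm:full} extends the first bound to bilinear and smooth output terms, the latter for inputs of bounded energy. The example in Section~\ref{sec:example} shows that the relative error of BT can tend to one while $\sigma_{r+1}/\sigma_1$ tends to zero. Section~\ref{sec:conclusion} concludes.

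\smallskip
\textbf{Notation.} We write $\vn{\cdot}$ for the Euclidean norm and for operator norms, $\fn{\cdot}$ for the $L_2$-norm of a function over its domain, and $\uv_j$ for the $j$-th unit vector. For a symmetric matrix $\Sm\succeq0$ we use the ellipsoid $\cE(\Sm)\coloneqq\{\Sm^{1/2}b\mid\vn b\le1\}$. Reduced quantities carry a hat, and the model of order zero has output zero. We note that $\Psi(ct)\le c\Psi(t)$ for $c\ge1$.

\section{\texorpdfstring{$L_2$-$L_2$}{L2-L2}-gain bounds in terms of the Hankel norm}
\label{sec:gain}

In this section, we compare the gain with quantities that involve only the free motion of the system. We begin by fixing coordinates. With the kernels $\mathbf h_i(t_1,t_2)\coloneqq\B^\T\ex{\A^\T t_1}\M_i\ex{\A t_2}\B$, define on $L_2([0,\infty),\R^m)$ the operators
\begin{equation}\label{eq:H}
\cC v\coloneqq\int_0^\infty\ex{\A s}\B v(s)\dd s,\qquad
(\cH v)_i(t_1,t_2)\coloneqq\int_0^\infty\mathbf h_i(t_1,t_2+s)v(s)\dd s,\quad t_1,t_2\ge0.
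\end{equation}
Then $\cC\cC^*=\Pm$ and $\cH^*\cH=\cC^*\Q\cC$. Hence the nonzero $\sigma_j$ are the nonzero singular values of $\cH$ and depend only on the kernels. The kernels do not change if we restrict to the reachable subspace and then factor out $\ker\Q$, which is $\A$-invariant and annihilated by all $\M_i$. Excluding the trivial case $\sigma_1=0$, we may therefore assume in Sections~\ref{sec:gain}--\ref{sec:convex} that
\begin{equation}\label{eq:normal}
\Pm=\I,\qquad\Q=\diag(\sigma_1^2,\dots,\sigma_n^2)\succ0.
\end{equation}
In particular, $\|\ex{\A t}\|\le1$ for $t\ge0$. The matrix $\K\coloneqq[\M_1,\dots,\M_p]^\T$ satisfies
\begin{equation}\label{eq:K}
\vn{\Mv[a,b]}\le\vn a\vn{\K b},\qquad\int_0^\infty\vn{\K\ex{\A t}b}^2\dd t=b^\T\Q b.
\end{equation}

We also admit inputs in $L_2(\R,\R^m)$, with $x(t)=\int_{-\infty}^t\ex{\A(t-s)}\B u(s)\dd s$. By time invariance and Fatou's lemma this does not change the gain. If $x_1,x_2$ belong to the inputs $u_1,u_2$, then polarization and the parallelogram law give
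\begin{equation}\label{eq:polar}
\fn{\Mv[x_1,x_2]}\le\gamma(\Sigma)\fn{u_1}\fn{u_2}.
\end{equation}
For $\Sm\succeq0$ we define
\begin{equation}\label{eq:eta}
\eta(\Sm)\coloneqq\max_{\vn a\le1,\;b\in\cE(\Sm)}\Big(\int_0^\infty\vn{\Mv[\ex{\A t}a,\ex{\A t}b]}^2\dd t\Big)^{1/2},\qquad\eta\coloneqq\eta(\I).
\end{equation}
This function is monotone in $\Sm$, and \eqref{eq:K} gives $\eta(\Sm)^2\le\lmax(\Sm\Q)$. By polarization, the maximum for $\Sm=\I$ is attained with $a=b$. So $\eta$ is the \emph{Hankel norm}, that is, the gain from inputs on $(-\infty,0]$ to outputs on $[0,\infty)$.

\begin{theorem}\label{thm:gain}
Every LQO system \eqref{eq:sys} satisfies
\begin{equation*}
\gamma(\Sigma)\le3\sigma_1\qquad\text{and}\qquad\eta\le\gamma(\Sigma)\le6\Psi(\eta).
\end{equation*}
\end{theorem}

The proof uses two lemmas, which we state in the generality needed later. Lemma~\ref{lem:damp} decomposes a single trajectory, and Lemma~\ref{lem:bilinear} estimates the product of two.

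Let $\B_0$ be any matrix for which the controllability Gramian $\Sm$ of $(\A,\B_0)$ satisfies $\Sm\preceq\I$. We call the state $x$ of $(\A,\B_0)$ for an input with $\fn u=1$ an \emph{$\Sm$-trajectory}. Recall that $\cE(\Sm)$ is the set of states reached by inputs of norm at most one, and that it is invariant under $\ex{\A t}$ for $t\ge0$. For $\lambda\ge0$ and $s\le t$ we set
\begin{equation*}
\phi(t)\coloneqq\int_{-\infty}^t\vn{u(s)}^2\dd s,\qquad
k^\lambda(t,s)\coloneqq\ex{-\frac\lambda2(\phi(t)-\phi(s))},\qquad
\mu(\lambda)\coloneqq\min\{1,1/\lambda\},
\end{equation*}
and we split $x$ into a damped state and a remainder,
\begin{equation*}
x^\lambda(t)\coloneqq\int_{-\infty}^tk^\lambda(t,s)\,\ex{\A(t-s)}\B_0u(s)\dd s,\qquad z^\lambda\coloneqq x-x^\lambda.
\end{equation*}
Both are smooth in $\lambda$ for fixed $t$, and $z^0=0$. The measure $\mathrm d\phi$ has total mass one, and the substitution $s=\phi(t)-\phi(\tau)$ shows
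\begin{equation}\label{eq:weights}
\int_{-\infty}^tk^\lambda(t,\tau)^2\dd\phi(\tau)\le\mu(\lambda),\qquad
\int_{-\infty}^tk^\lambda(t,\tau)\dd\phi(\tau)\le\mu(\lambda/2).
\end{equation}

\begin{lemma}\label{lem:damp}
Let $x$ be an $\Sm$-trajectory and $\alpha\ge\lmax(\Sm\Q)^{1/2}$. Then $x^\lambda(t)\in\mu(\lambda)^{1/2}\cE(\Sm)$ for all $t$ and $\lambda$, and
\begin{subequations}\label{eq:rep}
\begin{align}
z^\lambda(t)&=\frac\lambda2\int_{-\infty}^tk^\lambda(t,\tau)\,\ex{\A(t-\tau)}x(\tau)\dd\phi(\tau),\label{eq:repz}\\
\partial_\lambda z^\lambda(t)&=\frac12\int_{-\infty}^tk^\lambda(t,\tau)\,\ex{\A(t-\tau)}x^\lambda(\tau)\dd\phi(\tau).\label{eq:repdz}
\end{align}
\end{subequations}
Moreover,
\begin{equation}\label{eq:Kz}
\fn{\K\partial_\lambda z^\lambda}\le\frac\alpha2\mu(\lambda)\quad(\lambda\ge0),\qquad
\fn{\K z^\lambda}\le\frac\alpha2(1+\ln\lambda)\quad(\lambda\ge1).
\end{equation}
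\end{lemma}

\begin{proof}
The state $x^\lambda(t)$ is reached by the input $k^\lambda(t,\cdot)u$, whose squared norm is at most $\mu(\lambda)$ by \eqref{eq:weights}. This proves the first claim. The formulas \eqref{eq:rep} follow by Fubini's theorem from
\begin{equation*}
1-k^\lambda(t,s)=\frac\lambda2\int_s^tk^\lambda(t,\tau)\dd\phi(\tau),\qquad
-\partial_\lambda k^\lambda(t,s)=\frac12\int_s^tk^\lambda(t,\tau)k^\lambda(\tau,s)\dd\phi(\tau).
\end{equation*}
We apply the Cauchy--Schwarz inequality to \eqref{eq:repdz}, integrate over $t$, and use \eqref{eq:K}:
\begin{align*}
\fn{\K\partial_\lambda z^\lambda}^2
&\le\frac{\mu(\lambda)}4\int_\R\int_\tau^\infty\vn{\K\ex{\A(t-\tau)}x^\lambda(\tau)}^2\dd t\dd\phi(\tau)\\
&\le\frac{\mu(\lambda)}4\int_\R x^\lambda(\tau)^\T\Q x^\lambda(\tau)\dd\phi(\tau)\le\frac{\alpha^2\mu(\lambda)^2}4.
\end{align*}
Integration over $\lambda$ gives the second inequality in \eqref{eq:Kz}.
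\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $x_j$ be an $\Sm_j$-trajectory for $j=1,2$.
\begin{enumerate}
\item[(i)] Let $\alpha_1\ge\alpha_2>0$ satisfy $\alpha_j^2\ge\lmax(\Sm_j\Q)$. Let $\Nv$ be a symmetric bilinear map, possibly depending measurably on time, with $\vn{\Nv[a,b]}\le\vn a\vn{\K b}$. Then
\begin{equation*}
\fn{\Nv[x_1,x_2]}\le\alpha_2\big(3+\ln(\alpha_1/\alpha_2)\big).
\end{equation*}
\item[(ii)] It holds that $\fn{\Mv[x_1,x_2]}\le6\Psi(\eta(\Sm_2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantities belonging to $x_j$ carry the index $j$. Since $\Sm_j\preceq\I$, we have $\|x_j^\lambda(t)\|\le\mu(\lambda)^{1/2}$.

(i) Let $\lambda_1,\lambda_2\ge1$. The function $s\mapsto\Nv[x_1^{s\lambda_1},x_2^{s\lambda_2}]$ tends to zero pointwise as $s\to\infty$. In its derivative we let $\K$ act on the differentiated factor, which is possible by symmetry. Minkowski's inequality and \eqref{eq:Kz} then give
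\begin{equation}\label{eq:tail}
\fn{\Nv[x_1^{\lambda_1},x_2^{\lambda_2}]}
\le\int_1^\infty\Big(\frac{\alpha_1}{2s\sqrt{s\lambda_2}}+\frac{\alpha_2}{2s\sqrt{s\lambda_1}}\Big)\dd s
=\frac{\alpha_1}{\sqrt{\lambda_2}}+\frac{\alpha_2}{\sqrt{\lambda_1}}.
\end{equation}
With $\Lambda\coloneqq(\alpha_1/\alpha_2)^2$ we decompose
\begin{equation*}
\Nv[x_1,x_2]=\Nv[x_1,z_2^\Lambda]+\Nv[z_1^1,x_2^\Lambda]+\Nv[x_1^1,x_2^\Lambda].
\end{equation*}
By \eqref{eq:Kz} and \eqref{eq:tail}, the three norms are at most $\frac{\alpha_2}2(1+\ln\Lambda)$, $\frac{\alpha_2}2$, and $2\alpha_2$. Their sum is the asserted bound.

(ii) Put $\beta\coloneqq\eta(\Sm_2)\le\sigma_1$. By \eqref{eq:rep}, for $\lambda>0$,
\begin{equation*}
\Mv[z_1^\lambda,\partial_\lambda z_2^\lambda](t)=\iint_{\tau_1,\tau_2\le t}w(t,\tau_1,\tau_2)\,J(t,\tau_1,\tau_2)\dd\phi_1(\tau_1)\dd\phi_2(\tau_2),
\end{equation*}
where
\begin{equation*}
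w\coloneqq\frac\lambda4k_1^\lambda(t,\tau_1)k_2^\lambda(t,\tau_2),\qquad
J\coloneqq\Mv\big[\ex{\A(t-\tau_1)}x_1(\tau_1),\ex{\A(t-\tau_2)}x_2^\lambda(\tau_2)\big].
\end{equation*}
Let $\tau^*\coloneqq\max\{\tau_1,\tau_2\}$. We use the three estimates
\begin{align*}
\iint_{\tau_1,\tau_2\le t}w(t,\tau_1,\tau_2)\dd\phi_1\dd\phi_2&\le\tfrac\lambda4\mu(\lambda/2)^2\le\mu(\lambda),\\
\iint_{\R^2}w(\tau^*,\tau_1,\tau_2)\dd\phi_1\dd\phi_2&\le\tfrac\lambda4\cdot2\mu(\lambda/2)\le1,\\
\int_{\tau^*}^\infty\vn{J(t,\tau_1,\tau_2)}^2\dd t&\le\beta^2\mu(\lambda).
\end{align*}
The first follows from \eqref{eq:weights}. For the second, split the domain into $\tau_1\le\tau_2$ and $\tau_2<\tau_1$, and apply \eqref{eq:weights} to the earlier variable. The third holds by \eqref{eq:eta}, because at $t=\tau^*$ the arguments of $\Mv$ lie in the unit ball and in $\mu(\lambda)^{1/2}\cE(\Sm_2)$.

Since $w$ is nonincreasing in $t$, the Cauchy--Schwarz inequality with weight $w$ yields
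\begin{equation*}
\fn{\Mv[z_1^\lambda,\partial_\lambda z_2^\lambda]}^2
\le\mu(\lambda)\iint_{\R^2}w(\tau^*,\tau_1,\tau_2)\int_{\tau^*}^\infty\vn J^2\dd t\dd\phi_1\dd\phi_2\le\beta^2\mu(\lambda)^2.
\end{equation*}
The same bound holds for $\Mv[\partial_\lambda z_1^\lambda,z_2^\lambda]$, where the factor $\mu(\lambda)^{1/2}$ moves to the first argument of $\Mv$. Hence $\fn{\Mv[z_1^\Lambda,z_2^\Lambda]}\le2\beta(1+\ln\Lambda)$ for every $\Lambda\ge1$. We bound the other three terms in
\begin{equation*}
\Mv[x_1,x_2]=\Mv[z_1^\Lambda,z_2^\Lambda]+\Mv[z_1^\Lambda,x_2^\Lambda]+\Mv[x_1^\Lambda,z_2^\Lambda]+\Mv[x_1^\Lambda,x_2^\Lambda]
\end{equation*}
by \eqref{eq:Kz} and \eqref{eq:tail} with $\alpha_1=\alpha_2=\sigma_1$, and obtain
\begin{equation*}
\fn{\Mv[x_1,x_2]}\le2\beta(1+\ln\Lambda)+\sigma_1\Lambda^{-1/2}(3+\ln\Lambda).
\end{equation*}
For $\Lambda=(\sigma_1/\beta)^2$ the right-hand side is $\beta(5+6\ln(\sigma_1/\beta))\le6\Psi(\beta)$. If $\beta=0$, we let $\Lambda\to\infty$.
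\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
For $\fn u=1$ the state is an $\I$-trajectory. Lemma~\ref{lem:bilinear} with $x_1=x_2=x$, $\Nv=\Mv$, and $\alpha_1=\alpha_2=\sigma_1$ gives both upper bounds. The lower bound is \eqref{eq:polar} for inputs supported in $(-\infty,0]$.
\end{proof}

\begin{remark}\label{rem:compare}
For $\A=-\frac12\I$, $\B=\M_1=\I$, and $p=1$ we have $3\sigma_1=3$, whereas the bound of \cite[Thm.~2.1]{Hil26} equals $\sqrt{2n}$. On the other hand, $\sigma_1$ can overestimate the gain of a stiff system. For $\A=-\diag(\varepsilon,1)$ with $\varepsilon\le1$, $\B=(-2\A)^{1/2}$, and $y=2x_1x_2$, we find $\sigma_1=(2\varepsilon)^{-1/2}$, while the bound of \cite{Hil26} stays below $2$. In the estimates based on $\eta$, the number $\sigma_1$ enters only through the logarithm.
\end{remark}

\section{Sylvester-equation-based reduced models and the a priori error bound}
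\label{sec:apriori}

We first attach an output map to any given reduced state equation, and afterwards choose that equation.

\begin{definition}\label{def:proj}
A pair $(\hA,\hB)\in\R^{r\times r}\times\R^{r\times m}$ is \emph{normalized} if $\hA$ is Hurwitz and $\hA+\hA^\T+\hB\hB^\T=0$. Let $\V=\int_0^\infty\ex{\A t}\B\hB^\T\ex{\hA^\T t}\dd t$ be the solution of
\begin{equation}\label{eq:sylv}
\A\V+\V\hA^\T+\B\hB^\T=0.
\end{equation}
The \emph{projected model} of the pair is $\hS\coloneqq(\hA,\hB,\Mv(\V\otimes\V))$, and its \emph{residual Gramian} is $\Pm_\perp\coloneqq\I-\V\V^\T$. For $r=0$ we put $\Pm_\perp=\I$.
\end{definition}

\begin{theorem}\label{thm:apriori}
Consider an LQO system \eqref{eq:sys}. Let $\sigma\in(0,\sigma_1)$ differ from all $\sigma_j$, and let $r$ be the number of indices with $\sigma_j>\sigma$. Then Proposition~\ref{prop:round} below, applied to $\Sm=\sigma^2\Q^{-1}$, gives a normalized pair of order $r$ whose projected model satisfies
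\begin{equation*}
\gamma(\Sigma-\hS)\le\sigma\Big(9+2\ln\frac{\sigma_1}\sigma\Big).
\end{equation*}
Consequently, $E_r\le\sigma_{r+1}(9+2\ln(\sigma_1/\sigma_{r+1}))$ for every $r\ge0$ with $\sigma_{r+1}>0$.
\end{theorem}

The proof has an algebraic and an analytic ingredient. The algebraic one is a one-sided form of the construction behind Hankel-norm approximation \cite{AdaAK71,Glo84}. A direct proof of the form we need is given in Appendix~\ref{app}.

\begin{proposition}\label{prop:round}
Let $\Pm=\I$, and let $\Sm\succeq0$ satisfy $\A\Sm+\Sm\A^\T\preceq0$. Suppose that $1$ is not an eigenvalue of $\Sm$ and that exactly $r$ eigenvalues are smaller than $1$. Then
\begin{equation*}
\F\coloneqq(\A+\Sm\A^\T)(\I-\Sm)^{-1}
\end{equation*}
has exactly $r$ eigenvalues in the open left half-plane. The corresponding invariant subspace of $\F^\T$ has a basis $\W\in\R^{n\times r}$ such that $\F^\T\W=\W\hA^\T$ and $\hB=\W^\T\B$ define a normalized pair with $\V=(\I-\Sm)\W$ and $\Pm_\perp\preceq\Sm$.
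\end{proposition}

The analytic ingredient states that the residual Gramian governs the error. The all-pass factorization \eqref{eq:error} in its proof is known from $\cH_2$-pseudo-optimal reduction of LTI systems \cite{PanJWL13,Wol14}.

\begin{lemma}\label{lem:proj}
Let $(\hA,\hB)$ be a normalized pair of order $r$ with projected model $\hS$.
\begin{enumerate}
\item[(i)] $0\preceq\Pm_\perp\preceq\I$, $\;\A\Pm_\perp+\Pm_\perp\A^\T\preceq0$, and $\tr(\I-\Pm_\perp)\le r$.
\item[(ii)] If $0<\sigma\le\sigma_1$ and $\lmax(\Pm_\perp\Q)\le\sigma^2$, then $\gamma(\Sigma-\hS)\le\sigma(9+2\ln(\sigma_1/\sigma))$.
\item[(iii)] $\gamma(\Sigma-\hS)\le18\Psi(\eta(\Pm_\perp))$.
\item[(iv)] Every LQO system $\Sigma'=(\hA,\hB,\Mv')$ satisfies $\gamma(\Sigma-\Sigma')\ge\eta(\Pm_\perp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\B_\perp\coloneqq\B-\V\hB$. From \eqref{eq:sylv} we obtain
\begin{equation*}
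\A\Pm_\perp+\Pm_\perp\A^\T=-\B\B^\T+(\V\hA^\T+\B\hB^\T)\V^\T+\V(\hA\V^\T+\hB\B^\T)=-\B_\perp\B_\perp^\T.
\end{equation*}
So $\Pm_\perp$ is the Gramian of $(\A,\B_\perp)$ and is positive semidefinite. As $\V\V^\T\preceq\I$ has rank at most $r$, claim (i) follows.

Let $\fn u=1$, let $\hat x$ be the reduced state, and set $e\coloneqq x-\V\hat x$ and $u_\perp\coloneqq u-\hB^\T\hat x$. Equation \eqref{eq:sylv} gives $\A\V-\V\hA=-\B_\perp\hB^\T$, and therefore
\begin{equation}\label{eq:error}
\dot e=\A e+\B_\perp u_\perp,\qquad\frac{\mathrm d}{\mathrm dt}\vn{\hat x}^2=\vn u^2-\vn{u_\perp}^2.
\end{equation}
Since $\hat x$ starts at zero and tends to zero, we have $\fn{u_\perp}=1$. Thus $e$ is a $\Pm_\perp$-trajectory, and the output error is
\begin{equation*}
y-\hat y=\Mv[x,x]-\Mv[x-e,x-e]=2\Mv[x,e]-\Mv[e,e].
\end{equation*}
Lemma~\ref{lem:bilinear}(i) with $(\alpha_1,\alpha_2)=(\sigma_1,\sigma)$ and $(\sigma,\sigma)$ bounds its norm by $2\sigma(3+\ln(\sigma_1/\sigma))+3\sigma$, which is (ii). Lemma~\ref{lem:bilinear}(ii) gives (iii).

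For (iv), let $\vn a\le1$ and $b\in\cE(\Pm_\perp)$. Write $b=\Pm_\perp c$ with $c^\T\Pm_\perp c\le1$. Consider the inputs that vanish for positive times and satisfy
\begin{equation*}
u_1(-t)=\B^\T\ex{\A^\T t}a,\qquad u_2(-t)=\B^\T\ex{\A^\T t}c-\hB^\T\ex{\hA^\T t}\V^\T c,\qquad t\ge0.
\end{equation*}
The integral formulas for the Gramians and for $\V$ give $\fn{u_1}\le1$, $\fn{u_2}^2=c^\T\Pm_\perp c\le1$, and
\begin{equation*}
x_1(0)=a,\qquad x_2(0)=c-\V\V^\T c=b,\qquad\hat x_2(0)=\V^\T c-\V^\T c=0.
\end{equation*}
Hence $\Mv[x_1,x_2]-\Mv'[\hat x_1,\hat x_2]=\Mv[\ex{\A t}a,\ex{\A t}b]$ for $t\ge0$. Now \eqref{eq:polar} for the system $\Sigma-\Sigma'$ proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
The matrix $\Sm=\sigma^2\Q^{-1}$ has the eigenvalues $\sigma^2/\sigma_j^2$, and $\A\Sm+\Sm\A^\T=-\sigma^2\Q^{-1}\K^\T\K\Q^{-1}\preceq0$. Proposition~\ref{prop:round} gives a pair of order $r$ with $\Pm_\perp\preceq\sigma^2\Q^{-1}$, so Lemma~\ref{lem:proj}(ii) applies. For the bound on $E_r$, let $\sigma\downarrow\sigma_{r+1}$ if $\sigma_{r+1}<\sigma_1$. Otherwise, use the zero model and Theorem~\ref{thm:gain}.
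\end{proof}

\begin{remark}
The rows of $\ex{\hA t}\hB$ are orthonormal in $L_2$, and $\V^\T\M_i\V$ collects the coefficients of $\mathbf h_i$ with respect to their products. The projected model therefore has the $\cH_2$-optimal output map for its state equation. By Lemma~\ref{lem:proj}(iii) and (iv), this output map is also $L_2$-$L_2$-optimal up to a logarithmic factor, however the state equation was obtained.
\end{remark}

\section{Convex-optimization-based computation of near-optimal models}
\label{sec:convex}

By Remark~\ref{rem:compare}, the number $\sigma_{r+1}$ is in general not a lower bound for $E_r$. To obtain one, we minimize $\eta$ over all matrices that have the properties in Lemma~\ref{lem:proj}(i). We also introduce a surrogate for $\eta$, based on
\begin{equation*}
\Q_0\coloneqq\sum_{i=1}^p\int_0^\infty\ex{\A^\T t}\M_i\ex{\A t}\ex{\A^\T t}\M_i\ex{\A t}\dd t.
\end{equation*}

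\begin{definition}
In the coordinates \eqref{eq:normal} and for an integer $r\ge0$, let
\begin{gather*}
\cS_r\coloneqq\big\{\Sm=\Sm^\T\;\big|\;0\preceq\Sm\preceq\I,\quad\A\Sm+\Sm\A^\T\preceq0,\quad\tr(\I-\Sm)\le r\big\},\\
\rho_r^2\coloneqq\min_{\Sm\in\cS_r}\eta(\Sm)^2,\qquad\quad
\delta_r^2\coloneqq\min_{\Sm\in\cS_r}\lmax\big(\Q_0^{1/2}\Sm\Q_0^{1/2}\big).
\end{gather*}
\end{definition}

The set $\cS_r$ is convex and compact, and it contains $\I$. The integral in \eqref{eq:eta} has the form $b^\T\Q(a)b$ with $\Q(a)\succeq0$. Hence $\eta(\Sm)^2=\max_{\vn a\le1}\lmax(\Q(a)^{1/2}\Sm\Q(a)^{1/2})$ is continuous and convex in $\Sm$. So the first problem is a convex program, and the second is a semidefinite program.

\begin{theorem}\label{thm:convex}
For every LQO system \eqref{eq:sys} and every $r\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $\rho_r\le E_r\le18\sqrt{r+1}\,\Psi(\rho_r)$.
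\item[(ii)] A minimizer for $\rho_r$ yields, through Proposition~\ref{prop:round}, a projected model of order at most $2r$ with
\begin{equation*}
\gamma(\Sigma-\hS)\le26\Psi(\rho_r)\le26\Psi(E_r).
\end{equation*}
\item[(iii)] In the same way, a minimizer for $\delta_r$ yields a model of order at most $2r$ with $\gamma(\Sigma-\hS)\le26\Psi(\delta_r)$. With $\sigma_j\coloneqq0$ for $j>n$, we have
\begin{equation*}
\rho_r\le\delta_r\le\sigma_{r+1}\qquad\text{and}\qquad\delta_r^2\le\sum_{j=1}^n\min\{E_r,\sigma_j\}^2\le nE_r^2.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Consider any LQO system $\Sigma'$ of order at most $r$. After restriction to its reachable subspace and a change of coordinates, its state equation is a normalized pair. Lemma~\ref{lem:proj}(i) and (iv) give $\Pm_\perp\in\cS_r$ and $\rho_r\le\eta(\Pm_\perp)\le\gamma(\Sigma-\Sigma')$. Hence $\rho_r\le E_r$.

Conversely, let $\Sm\in\cS_r$, let $q\ge r$ be an integer, and choose $0<\theta<1-\frac r{q+1}$ outside the spectrum of $\Sm$. Each eigenvalue of $\Sm$ below $\theta$ contributes more than $\frac r{q+1}$ to $\tr(\I-\Sm)$, so there are at most $q$ of them. Proposition~\ref{prop:round} for $\Sm/\theta$ gives a pair of order at most $q$ with $\Pm_\perp\preceq\Sm/\theta$. By Lemma~\ref{lem:proj}(iii), its projected model satisfies
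\begin{equation}\label{eq:rounded}
\gamma(\Sigma-\hS)\le18\Psi\big(\theta^{-1/2}\eta(\Sm)\big)\le18\,\theta^{-1/2}\Psi(\eta(\Sm)).
\end{equation}
For $q=r$ we let $\theta\uparrow\frac1{r+1}$ and obtain (i). For $q=2r$ we can choose $\theta\ge\frac12$, and $18\sqrt2<26$ gives (ii).

For (iii), let $\Sm\in\cS_r$ and $b\in\cE(\Sm)$. By definition,
\begin{equation}\label{eq:Q0}
b^\T\Q_0b=\sum_{j=1}^n\int_0^\infty\vn{\Mv[\ex{\A t}\uv_j,\ex{\A t}b]}^2\dd t.
\end{equation}
Expanding $a$ in \eqref{eq:eta} in the unit vectors and applying the Cauchy--Schwarz inequality shows $\eta(\Sm)^2\le\lmax(\Sm\Q_0)$. This gives $\rho_r\le\delta_r$ and, by \eqref{eq:rounded}, the error bound.

The $j$-th term in \eqref{eq:Q0} is at most $\eta(\Sm)^2$. It is also at most $\uv_j^\T\Q\uv_j=\sigma_j^2$, by \eqref{eq:K} and $\|\ex{\A t}b\|\le1$. Taking for $\Sm$ a minimizer for $\rho_r$, we find $\delta_r^2\le\sum_j\min\{\rho_r,\sigma_j\}^2$, and $\rho_r\le E_r$.

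Finally, $\ex{\A t}\ex{\A^\T t}\preceq\I$ implies $\Q_0\preceq\Q$. For each $\sigma>\sigma_{r+1}$ that differs from all $\sigma_j$, Proposition~\ref{prop:round} provides $\Pm_\perp\in\cS_r$ with $\Pm_\perp\preceq\sigma^2\Q^{-1}$. Thus $\delta_r^2\le\lmax(\Pm_\perp\Q)\le\sigma^2$, and $\delta_r\le\sigma_{r+1}$ follows.
\end{proof}

\begin{remark}
One has $\Q_0=\sum_j(\uv_j\otimes\I)^\T\mathcal W(\uv_j\otimes\I)$, where $\mathcal A^\T\mathcal W+\mathcal W\mathcal A+\Mv^\T\Mv=0$ and $\mathcal A=\A\otimes\I+\I\otimes\A$. Part (iii) thus requires only linear algebra and one semidefinite program, all of size polynomial in $n$. Part (ii) is not a statement about running time. For $\A=-\frac12\I$ and $\B=\I$, the number $\sqrt2\,\eta$ is the spectral norm of the tensor $\Mv$, which is NP-hard to compute \cite{HilL13}.
\end{remark}

\begin{remark}
Rank-constrained matrix inequalities for MOR of LTI systems appear in \cite{Gri97}, and a convex relaxation with a guaranteed $\cH_\infty$-suboptimality factor in \cite{Meg06}. Replacing a rank by a trace is a standard device \cite{FazHB01}. What makes it applicable here is Lemma~\ref{lem:proj}, which ties the gain of the nonlinear error system from both sides to a convex function of $\Pm_\perp$.
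\end{remark}

\section{Necessity of the logarithm}
\label{sec:sharp}

In this section, we give lower bounds that hold for all reduced models of the form \eqref{eq:sys}, independently of how they are computed.

\begin{theorem}\label{thm:sharp}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] For every $\kappa\ge1$ there is an LQO system with $\sigma_1\le\kappa$, $\sigma_{r+1}\le1$, and $E_r\ge\frac1\pi(\frac12+\ln\kappa)$.
\item[(ii)] For every $\kappa\ge\max\{3,\sqrt{r+1}\}$ there is an LQO system with $m=p=1$, $\sigma_1\le\kappa$, $\sigma_2\le1$, $\eta\le2$, and
\begin{equation*}
\gamma(\Sigma)\ge E_r\ge\frac{\sqrt2}\pi\ln\frac\kappa{\sqrt{r+1}}.
\end{equation*}
\end{enumerate}
\end{theorem}

We test the error by means of the bivariate transfer function $\tG(s_1,s_2)\coloneqq\Mv\big((s_1\I-\A)^{-1}\B\otimes(s_2\I-\A)^{-1}\B\big)$.

\begin{lemma}\label{lem:test}
For every LQO system, all unit vectors $c,d\in\R^m$, and all $\omega\in\R$, we have $\|\tG(1,1+i\omega)(d\otimes c)\|\le\gamma(\Sigma)$.
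\end{lemma}

\begin{proof}
Let $u_1(t)=\sqrt2\,\ex td$ and $u_2(t)=\sqrt2\,\ex{(1+i\omega)t}c$ for $t\le0$, and let both vanish for $t>0$. They have norm one, and \eqref{eq:polar} extends to complex $u_2$ by separating real and imaginary parts. For $t\le0$ we have $\Mv[x_1,x_2](t)=2\ex{(2+i\omega)t}\,\tG(1,1+i\omega)(d\otimes c)$, and $2\ex{2t}$ has norm one on $(-\infty,0]$.
\end{proof}

For a real exponential sum $g$ that decays on $[0,\infty)$, let $G$ be its Laplace transform and $(H_gv)(t)\coloneqq\int_0^\infty g(t+s)v(s)\dd s$. Up to a time reversal, $H_g$ is a compression of the convolution with the odd extension of $g$. Hence $\vn{H_g}\le2\sup_\omega|\imag G(i\omega)|$. Our building blocks are
\begin{equation*}
f(t)\coloneqq\sqrt2\,\ex{-t},\qquad g_\ell(t)\coloneqq\frac1\pi\sum_{j=1}^\ell\ex{-jt}.
\end{equation*}
Here $\fn f=1$, $F(1)=1/\sqrt2$, and $H_f$ has rank one and norm $1/\sqrt2$. Comparing sums with integrals gives
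\begin{equation}\label{eq:blocks}
\begin{gathered}
2\max_{\omega\in\R}|\imag G_\ell(i\omega)|=\max_{\omega\in\R}\frac2\pi\sum_{j=1}^\ell\frac{|\omega|}{\omega^2+j^2}<1,\qquad
G_\ell(1)>\frac1\pi\ln\Big(1+\frac\ell2\Big),\\
\frac\ell{2\pi^2}\le\fn{g_\ell}^2=\frac1{\pi^2}\sum_{j,k=1}^\ell\frac1{j+k}\le\frac{2\ln2}{\pi^2}\,\ell<\frac9{64}\,\ell.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $\ell=\lfloor7\kappa^2\rfloor$. We take scalar inputs $v_1,\dots,v_r,w_1,\dots,w_{r+1}$ and set
\begin{equation*}
\xi_j=f*v_j,\qquad\zeta_j=g_\ell*w_j,\qquad y_1=2\sum_{j=1}^r\xi_j\zeta_j,\qquad y_2=2\xi_1\zeta_{r+1}.
\end{equation*}
In a realization with one block per input, $\Pm$ is block diagonal and
\begin{equation*}
\sum_{i=1}^2x^\T\M_i\Pm\M_ix=\fn{g_\ell}^2\Big(\xi_1^2+\sum_{j=1}^r\xi_j^2\Big)+\sum_{j=1}^{r+1}\zeta_j^2.
\end{equation*}
So the $\xi$-blocks contribute $r$ singular values, each at most $\fn{g_\ell}<\kappa$. All others are singular values of $H_{g_\ell}$ and are smaller than $1$.

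For a model of order at most $r$, there is a unit vector $c$ in the $r+1$ channels $w_j$ with $\hB c=0$. For a unit vector $d$ in the channels $v_j$, Lemma~\ref{lem:test} with $\omega=0$ bounds the error from below by
\begin{equation*}
F(1)G_\ell(1)\Big(\Big(\sum_{j=1}^rd_jc_j\Big)^2+d_1^2c_{r+1}^2\Big)^{1/2}.
\end{equation*}
The last factor is at least $1/\sqrt2$ either for $d=\uv_1$ or for $d$ parallel to $(c_1,\dots,c_r)$. Therefore $E_r\ge\frac12G_\ell(1)\ge\frac1{2\pi}\ln(\frac72\kappa^2)\ge\frac1\pi(\frac12+\ln\kappa)$.

(ii) Let $N=r+1$ and $\ell=\lfloor2\kappa^2/N\rfloor$. For $\Omega>0$ consider
\begin{equation*}
y=2(f*u)(g*u),\qquad g(t)=2g_\ell(t)\sum_{k=1}^N(-1)^k\cos(k\Omega t).
\end{equation*}
Then $G(s)=\sum_{1\le|k|\le N}(-1)^kG_\ell(s-ik\Omega)$ and $\tG(s_1,s_2)=F(s_1)G(s_2)+G(s_1)F(s_2)$. As $\Omega\to\infty$, the translates of $G_\ell$ separate. We obtain $\limsup\vn{H_g}<1$,
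\begin{equation*}
\fn g^2\to2N\fn{g_\ell}^2<\tfrac9{16}\kappa^2,\qquad\tG(1,1+ik\Omega)\to(-1)^kG_\ell(1)/\sqrt2\quad(k=1,\dots,N).
\end{equation*}
By \eqref{eq:blocks}, we can thus fix $\Omega$ such that $\vn{H_g}\le1$, $\fn g\le\frac34\kappa$, and
\begin{equation}\label{eq:peaks}
(-1)^k\real\tG(1,1+ik\Omega)\ge\frac{\sqrt2}\pi\ln\frac\kappa{\sqrt N},\qquad k=1,\dots,N.
\end{equation}
The operator \eqref{eq:H} is $\cH v=f\otimes H_gv+g\otimes H_fv$, and its second summand has rank one. Hence $\sigma_2\le1$ and $\sigma_1\le1+3\kappa/(4\sqrt2)\le\kappa$. Since $|f*u|\le\fn u$ pointwise, we also have $\eta\le2\vn{H_g}\le2$.

Let $\tG'$ belong to a model of order at most $r$. Then $s\mapsto\tG'(1,1+s)$ is a real, stable, strictly proper rational function of degree at most $r$. Its real part at $s=i\omega$ has the sign of a polynomial in $\omega^2$ of degree at most $r-1$. Such a polynomial cannot alternate strictly in sign at $r+1$ positive frequencies. So $(-1)^k\real\tG'(1,1+ik\Omega)\le0$ for some $k\in\{1,\dots,N\}$. The claim follows from \eqref{eq:peaks} and Lemma~\ref{lem:test} for the error system.
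\end{proof}

\begin{remark}
By Theorems~\ref{thm:apriori} and~\ref{thm:sharp}(i), for all $r\ge1$ and $\kappa\ge1$,
\begin{equation*}
\frac1\pi\Big(\frac12+\ln\kappa\Big)\le\sup\big\{E_r\;\big|\;\sigma_1\le\kappa,\ \sigma_{r+1}\le1\big\}\le9+2\ln\kappa,
\end{equation*}
where the supremum runs over LQO systems of all dimensions. Part (ii) shows that the logarithm is also needed in $\gamma(\Sigma)\le6\Psi(\eta)$ and, since $\rho_r\le\eta$, in $E_{2r}\le26\Psi(\rho_r)$. By contrast, the LTI systems $G_\ell$ have Hankel norm below $1$ and unbounded $\cH_\infty$-norm. So the bound $\gamma(\Sigma)\le3\sigma_1$ has no counterpart for linear outputs.
\end{remark}

\section{Linear, bilinear, throughput and smooth outputs}
\label{sec:full}

We now keep the state equation of \eqref{eq:sys}, assume that it is controllable with $\Pm=\I$, and consider the output
\begin{equation}\label{eq:general}
y=\Cm x+\D u+\varphi(x)+\Rv(x\otimes u)+\Pv(u\otimes u).
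\end{equation}
Here $\Rv(x\otimes u)=(u^\T\Rm_ix)_{i=1}^p$, and $\varphi\in C^2(\R^n,\R^p)$ satisfies $\varphi(0)=0$ and $\varphi'(0)=0$. For a given $\varrho\in(0,\infty]$, let $\K$ and $\Q\succ0$ be matrices with
\begin{equation}\label{eq:generalQ}
\begin{gathered}
\vn{\varphi''(\xi)[a,b]}\le2\vn a\vn{\K b}\quad\text{for all }a,b,\xi\in\R^n\text{ with }\vn\xi\le\varrho,\\
\A^\T\Q+\Q\A+\K^\T\K\preceq0,\qquad\Q\succeq\sum_{i=1}^p\Rm_i^\T\Rm_i.
\end{gathered}
\end{equation}
Such matrices exist for every finite $\varrho$. For $\varphi(x)=\Mv[x,x]$, which gives the full system class of \cite{Hil26}, one can take $\varrho=\infty$ and $\K$ as in \eqref{eq:K}. In this section, $\sigma_1^2\ge\dots\ge\sigma_n^2$ denote the eigenvalues of the chosen $\Q$.

\begin{theorem}\label{thm:full}
Assume \eqref{eq:generalQ}, and let $\sigma\in(0,\sigma_1)$ differ from all $\sigma_j$. Let $\hat x$ be the state of the pair that Proposition~\ref{prop:round} gives for $\Sm=\sigma^2\Q^{-1}$. Let $\hat y_{\mathrm{lin}}$ be the output of a separate stable LTI model that approximates $(\A,\B,\Cm,\D)$ with $\cH_\infty$-error $c_1$. Then the output \eqref{eq:general} and
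\begin{equation*}
\hat y\coloneqq\hat y_{\mathrm{lin}}+\varphi(\V\hat x)+\Rv(\V\hat x\otimes u)+\Pv(u\otimes u)
\end{equation*}
satisfy, for all $u\in L_2([0,\infty),\R^m)$ with $\fn u\le\varrho$,
\begin{equation*}
\fn{y-\hat y}\le c_1\fn u+\sigma\Big(10+2\ln\frac{\sigma_1}\sigma\Big)\fn u^2.
\end{equation*}
\end{theorem}

\begin{proof}
The quadratic throughput cancels, and the linear part contributes at most $c_1\fn u$. Let $u\neq0$ and $e=x-\V\hat x$. By \eqref{eq:error}, $e/\fn u$ is a $\Pm_\perp$-trajectory, and $\lmax(\Pm_\perp\Q)\le\sigma^2$. Hence
\begin{equation*}
\vn{\Rv(e(t)\otimes u(t))}^2\le\vn{u(t)}^2\,e(t)^\T\Q e(t)\le\sigma^2\vn{u(t)}^2\fn u^2,
\end{equation*}
so the bilinear part contributes at most $\sigma\fn u^2$. Next,
\begin{equation*}
\varphi(x)-\varphi(x-e)=\int_0^1\!\!\int_0^1\varphi''\big(s(x-\theta e)\big)[x-\theta e,e]\dd s\dd\theta=2\Nv_1[x,e]-\Nv_2[e,e],
\end{equation*}
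where $\Nv_1$ and $\Nv_2$ are the integrals of $\frac12\varphi''(s(x-\theta e))$ and $\theta\varphi''(s(x-\theta e))$ over the unit square. Both $x(t)$ and $\V\hat x(t)$ have norm at most $\fn u\le\varrho$, and so do all arguments of $\varphi''$. Therefore $\vn{\Nv_j[a,b]}\le\vn a\vn{\K b}$ for $j=1,2$.

The proofs of Lemmas~\ref{lem:damp} and~\ref{lem:bilinear}(i) use $\Q$ only through $\int_0^\infty\|\K\ex{\A t}b\|^2\dd t\le b^\T\Q b$, which follows from \eqref{eq:generalQ}. As in Lemma~\ref{lem:proj}(ii), the smooth part thus contributes at most $\sigma(9+2\ln(\sigma_1/\sigma))\fn u^2$.
\end{proof}

\section{Example}
\label{sec:example}

BT as proposed in \cite{BenGD22} uses the same Gramians as Theorem~\ref{thm:apriori}. The following family shows that it does not obey a comparable bound, even for one input, one nonnegative output, and diagonal $\A$. For $n\ge2$, let $\mathbf 1\in\R^n$ be the vector of ones, put $\varepsilon_n\coloneqq(\ln n)^{-1/2}$, and define $\Sigma_n$ by
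\begin{equation}\label{eq:example}
\A=-\diag(1,\dots,n),\qquad\B=\mathbf 1,\qquad\M_1=2\uv_1\uv_1^\T+\frac{\varepsilon_n}{\pi^2\fn{g_n}}\mathbf 1\mathbf 1^\T.
\end{equation}

\begin{proposition}
For \eqref{eq:example} we have $\gamma(\Sigma_n)\ge\frac12$, $\sigma_2\le\varepsilon_n$, and $\sigma_1\to1/\sqrt2$ as $n\to\infty$. The models of order one given by BT and by Theorem~\ref{thm:apriori} with $\sigma=2\varepsilon_n$ satisfy, respectively,
\begin{equation*}
\frac{\gamma(\Sigma_n-\hS_n^{\mathrm{BT}})}{\gamma(\Sigma_n)}\to1\qquad\text{and}\qquad\frac{\gamma(\Sigma_n-\hS_n)}{\gamma(\Sigma_n)}\to0.
\end{equation*}
\end{proposition}

\begin{proof}
The kernel is $\mathbf h_1=f\otimes f+\varepsilon_ng_n\otimes g_n/\fn{g_n}$, and Lemma~\ref{lem:test} gives $\gamma(\Sigma_n)\ge F(1)^2=\frac12$. By \eqref{eq:blocks}, the operator $\cH$ differs in norm by at most $\varepsilon_n$ from the rank-one operator $\cH_0v\coloneqq\langle f,v\rangle f\otimes f/\sqrt2$. This proves the claims on $\sigma_1$ and $\sigma_2$, and Theorem~\ref{thm:apriori} gives the second limit.

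For large $n$, the singular value $\sigma_1$ is simple. Since $\cH$ has a nonnegative kernel, its leading unit right singular vector $v$ can be chosen nonnegative, and then $\fn{v-f}\to0$. The kernel of $\cH$ dominates that of $\cH_0$, so that pointwise
\begin{equation*}
\sigma_1^2v=\cH^*\cH v\ge\cH_0^*\cH_0v=\tfrac12\langle f,v\rangle f.
\end{equation*}
Hence $v\ge f/2$ for large $n$.

We pass to the coordinates \eqref{eq:normal}, in which $v=\cC^*\uv_1$ after a choice of sign. They differ from balanced coordinates by a diagonal scaling, so BT keeps the leading entries $\hat a,\hat b,\hat m$ of $\A,\B,\M_1$. The leading entries of \eqref{eq:gramians} read $2\hat a=-\hat b^2$ and $2\hat a\sigma_1^2=-\vn{\M_1\uv_1}^2$. Let $\cT=\cC^*\M_1\cC$ be the integral operator with kernel $\mathbf h_1$. Then $\hat m=\langle v,\cT v\rangle$ and $\vn{\M_1\uv_1}=\fn{\cT v}$, where
\begin{equation*}
\cT v=\langle f,v\rangle f+\varepsilon_n\langle g_n,v\rangle\,g_n/\fn{g_n}.
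\end{equation*}
Both summands are nonnegative, so $\fn{\cT v}\ge\varepsilon_n\langle g_n,v\rangle>0$. The BT model is therefore stable, and its only singular value is
\begin{equation*}
\hat\sigma=\frac{\hat m}{\sqrt{-2\hat a}}=\sigma_1\frac{\langle v,\cT v\rangle}{\fn{\cT v}}
\le\sigma_1\Big(\frac1{\varepsilon_n\langle g_n,v\rangle}+\frac{\langle g_n,v\rangle}{\fn{g_n}}\Big).
\end{equation*}
The number $\langle g_n,f\rangle=\sqrt2\,G_n(1)$ grows like $\ln n$. As $v\ge f/2$, the first term tends to zero. The second is at most $\fn{v-f}+\langle g_n,f\rangle/\fn{g_n}$, which tends to zero by \eqref{eq:blocks}. Theorem~\ref{thm:gain} now gives $\gamma(\hS_n^{\mathrm{BT}})\le3\hat\sigma\to0$, and the first limit follows from the triangle inequality.
\end{proof}

The example is asymptotic. It rules out a dimension-independent guarantee of this type for BT, but says nothing about the typical performance of BT.

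\section{Conclusion}
\label{sec:conclusion}

For stable systems with outputs quadratic in the state, we have obtained three results. First, the $L_2$-$L_2$ gain equals the Hankel norm up to a logarithmic factor and is at most $3\sigma_1$. Second, there are explicit stable reduced models of the same form whose error is controlled by $\sigma_1$ and $\sigma_{r+1}$ alone, and this bound is worst-case optimal up to an absolute factor. Third, a convex program bounds the best error of order $r$ from below and produces a model of order at most $2r$ that meets this lower bound up to a logarithmic factor. It remains open whether a different convex objective avoids the logarithm, and how the constructions can be implemented with low-rank Gramian factors for large systems.

\begin{thebibliography}{99}

\bibitem{AdaAK71} V.~M. Adamjan, D.~Z. Arov, and M.~G. Kre\u{\i}n. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sb.}, 15(1):31--73, 1971.

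\bibitem{BenGD22} P.~Benner, P.~Goyal, and I.~Pontes Duff. Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs. \emph{IEEE Trans. Automat. Control}, 67(2):886--893, 2022.

\bibitem{ChrK01} M.~Christ and A.~Kiselev. Maximal functions associated to filtrations. \emph{J. Funct. Anal.}, 179(2):409--425, 2001.

\bibitem{Enn84} D.~F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conference on Decision and Control}, pages 127--132, 1984.

\bibitem{FasGP26} H.~Fa{\ss}bender, S.~Gugercin, and T.~Peters. Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions. arXiv:2607.19507, 2026.

\bibitem{FazHB01} M.~Fazel, H.~Hindi, and S.~P. Boyd. A rank minimization heuristic with application to minimum order system approximation. In \emph{Proc. American Control Conference}, 2001.

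\bibitem{Glo84} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 39(6):1115--1193, 1984.

\bibitem{Gri97} K.~M. Grigoriadis. $L_2$ and $L_2$-$L_\infty$ model reduction via linear matrix inequalities. \emph{Internat. J. Control}, 68(3):485--498, 1997.

\bibitem{HilL13} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60(6):Art.~45, 2013.

\bibitem{Hil26} B.~Hillebrecht. $L_2$-$L_2$-gain bounds for quadratic output systems. arXiv:2607.00552, 2026.

\bibitem{HolNSU25} T.~Holicki, J.~Nicodemus, P.~Schwerdtner, and B.~Unger. Energy matching in reduced passive and port-Hamiltonian systems. \emph{SIAM J. Control Optim.}, 63(3):2154--2176, 2025.

\bibitem{Meg06} A.~Megretski. H-infinity model reduction with guaranteed suboptimality bound. In \emph{Proc. American Control Conference}, 2006.

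\bibitem{PanJWL13} H.~K.~F. Panzer, S.~Jaensch, T.~Wolf, and B.~Lohmann. A greedy rational Krylov method for $\mathcal H_2$-pseudooptimal model order reduction with preservation of stability. In \emph{Proc. American Control Conference}, 2013.

\bibitem{PulN19} R.~Pulch and A.~Narayan. Balanced truncation for model order reduction of linear dynamical systems with quadratic outputs. \emph{SIAM J. Sci. Comput.}, 41(4):A2270--A2295, 2019.

\bibitem{ReiGPG26} S.~Reiter, I.~V. Gosea, I.~Pontes Duff, and S.~Gugercin. $\mathcal H_2$-optimal model reduction of linear quadratic-output systems by multivariate rational interpolation. \emph{SIAM J. Matrix Anal. Appl.}, 47(3):1679--1714, 2026.

\bibitem{VanM10} R.~Van Beeumen and K.~Meerbergen. Model reduction by balanced truncation of linear systems with a quadratic output. \emph{AIP Conf. Proc.}, 1281:2033--2036, 2010.

\bibitem{WanL26} X.~Wang and C.~Liu. Riemannian optimal reduction for linear systems with quadratic outputs. arXiv:2605.09035, 2026.

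\bibitem{Wol14} T.~Wolf. \emph{$\mathcal H_2$ Pseudo-Optimal Model Order Reduction}. Dissertation, Technische Universit\"at M\"unchen, 2014.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:round}}
\label{app}

\begin{proof}
Put $\Nm\coloneqq\I-\Sm$ and $\Lm\coloneqq-(\A\Sm+\Sm\A^\T)\succeq0$. The matrix $\Nm$ has $r$ positive and $n-r$ negative eigenvalues. From $\F\Nm=\A+\Sm\A^\T$ and $\A+\A^\T=-\B\B^\T$ we obtain
\begin{equation}\label{eq:ids}
\F=\A-\Lm\Nm^{-1},\qquad\F\Nm+\Nm\F^\T=-\B\B^\T-\Lm,\qquad\A\Nm+\Nm\F^\T=-\B\B^\T.
\end{equation}
Suppose that $\F^\T w=i\omega w$ with $w\ne0$ and $\omega\in\R$. The second identity gives $\Lm w=0$, and then the first gives $\A^\T w=i\omega w$. This is impossible, so $\F$ has no imaginary eigenvalues.

Let $\W$ be a real basis of the stable invariant subspace of $\F^\T$, and define $\hA$ and $\hB$ as in the statement. By the second identity, $\Y\coloneqq\W^\T\Nm\W$ satisfies
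\begin{equation*}
\hA\Y+\Y\hA^\T=-\hB\hB^\T-\W^\T\Lm\W.
\end{equation*}
Hence $\Y\succeq\widehat\Pm\succeq0$, where $\widehat\Pm$ is the Gramian of $(\hA,\hB)$. In the same way, $\Nm$ is negative semidefinite on the antistable invariant subspace of $\F^\T$. The two subspaces thus have dimensions at most $r$ and $n-r$. Since they are complementary, equality holds. If $r=0$, then $\Pm_\perp=\I\preceq\Sm$ and we are done.

Let $r\ge1$. Multiplying the third identity in \eqref{eq:ids} by $\W$ shows that $\Nm\W$ solves \eqref{eq:sylv}. The joint Gramian of the full and the reduced state equation is therefore
\begin{equation*}
\begin{bmatrix}\I&\Nm\W\\\W^\T\Nm&\widehat\Pm\end{bmatrix}\succeq0,
\end{equation*}
which implies $\widehat\Pm\succeq\W^\T\Nm^2\W\succ0$. After replacing $\W$ by $\W\widehat\Pm^{-1/2}$, the pair is normalized, $\V=\Nm\W$, and $\Y\succeq\I$.

Finally, let $a\in\R^n$ and $b\coloneqq a-\W\Y^{-1}\V^\T a$, so that $\W^\T\Nm b=0$. If $b^\T\Nm b>0$, then $\Nm$ is positive definite on the span of $b$ and the columns of $\W$. This span has dimension $r+1$, a contradiction. Consequently,
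\begin{equation*}
0\ge b^\T\Nm b=a^\T\Nm a-a^\T\V\Y^{-1}\V^\T a\ge a^\T(\Nm-\V\V^\T)a=a^\T(\Pm_\perp-\Sm)a.\qedhere
\end{equation*}
\end{proof}

\end{document}
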